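\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{tikz}
\usepackage{cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dto}{\Rightarrow}
\newcommand{\ds}[1]{\hat{#1}^n}
\newcommand{\invar}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gen}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Separation of Timescales in Single-CPU Layered Networks with Nested Calls: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study layered queueing networks of arbitrary depth in which a thread stays occupied while it waits for the reply to a nested call. Arrivals are Poisson, thread pools are FIFO, and all active threads share one CPU. Each thread moves as a Markov chain between exponential CPU phases and the pools it may call. The load $\rho$ tends to one, and pool sizes are of order $1/(1-\rho)$. We prove that timescales separate in every such network on a given acyclic call graph if and only if the graph is a tree. On a tree with a unique bottleneck we obtain state-space collapse, a diffusion limit, and convergence of the steady state. The limit is an explicit piecewise linear function of the CPU workload, along which queues spread from the bottleneck to its callers. On every other call graph we construct a network with a unique bottleneck whose workload has the usual Brownian limit, but whose queue lengths have no diffusion limit. Two pools suffice: at high workloads their bottleneck alternates rapidly between a long queue and many idle threads, and it does so in steady state as well.
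\end{abstract}

\section{Introduction}

The software behind a web service is usually organized in tiers. A request is picked up by a thread of a web server, which calls an application server, which in turn calls a database. Such calls are often synchronous: the calling thread does no work until the reply arrives, but it is not available to other requests either. The time for which a thread is held therefore includes the queueing delays in the tiers below it. Meanwhile, the threads that do have work compete for the same hardware.

The standard models of such systems are the layered queueing networks of Rolia and Sevcik \cite{RS95} and the rendezvous networks of Woodside et al.\ \cite{WNPM95}. They are evaluated by approximate fixed-point iterations, or through fluid equations \cite{Tri13,Woo23}. It is well understood qualitatively that a saturated pool pushes congestion back onto its callers \cite{NWPM95}. We are not aware of any heavy-traffic limit theorem for these networks.

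More is known when calls are not nested. One pool on a processor-sharing (PS) CPU is the limited processor sharing queue. Its diffusion limit is due to Zhang, Dai and Zwart \cite{ZDZ11}, and its steady-state limit to Zhang and Zwart \cite{ZZ08}. Vlasiou, Zhang, Zwart and van der Mei \cite{VZZM12} consider a Jackson network of pools on one CPU, where a job holds one thread at a time. They identify a \textsl{separation of timescales}. The CPU workload moves on the timescale $(1-\rho)^{-2}$, while the jobs settle into an equilibrium over the pools on the timescale $(1-\rho)^{-1}$. With a unique bottleneck, the population then becomes a function of the workload, which is called \textsl{state-space collapse}. The diffusion limit is stated in \cite{VZZM12} without proof, and the fluid convergence behind it is argued for two pools. Aveklouris et al.\ \cite{AVZZ17} give a full proof for two nodes with head-of-the-line service and general distributions. The authors of \cite{VZZM12} suggest that the phenomenon may occur in other layered systems, and they raise the question of treating the networks of \cite{RS95,WNPM95}.

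We answer this question for Markovian networks on one CPU. Informally, each pool has a FIFO queue and a program. The program is a Markov chain whose states are exponential CPU phases and the pools that it calls. An acyclic \textsl{call graph} specifies which calls are permitted, with the outside world counting as a caller. We use the heavy-traffic regime of \cite{VZZM12}. Our main result is that \emph{timescales separate in all networks on a call graph if and only if that graph is a tree}.

For a tree of any depth with a unique bottleneck, we also identify the limit. As the workload rises, a queue forms at the bottleneck. It grows until the waiting jobs hold all spare threads of a pool higher up. It then stops growing, and a queue forms at that pool instead. We obtain the resulting diffusion limit, the limiting steady-state law, and the mean response time. The limit theorem of \cite{VZZM12} is the case of depth one with exponential service.

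Once a pool has two callers, this picture can fail. We give a network with two pools and a unique bottleneck in which, above a certain workload, the number of jobs at the bottleneck keeps oscillating on the fast timescale. The amplitude is of order $1/(1-\rho)$, which is the order of the population itself. The oscillation arises from an empty system and is present in steady state. Hence no function of the workload describes the population of this network.

Pathological behavior of multiclass networks is of course known. There are networks without Brownian models \cite{DW93}, unstable FIFO networks \cite{Bra94}, and oscillations caused by priorities \cite{RSV09} or switching controls \cite{PW16}. Those examples have several separate service resources. Ours has a single work-conserving CPU and no priorities. It is stable for every $\rho<1$, and its workload is exactly that of an $M/PH/1$ queue.

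The proof for trees rests on a maximum principle for normalized flow rates. This is related to the monotonicity of priority-free fluid Petri nets used by Cohen, Gaubert and Quadrat \cite{CGQ95} and by Allamigeon, Boyet and Gaubert \cite{ABG21}. We pass from the fluid model to diffusion scale by Bramson's method of shifted fluid limits \cite{Bra98}. For the counterexample, we reduce the network to a perturbed negative feedback loop of Goodwin type \cite{Goo65,HTW77}. An unstable equilibrium of that loop would not be enough, since the stochastic network could still spend most of its time near it. We show that the network leaves the equilibrium quickly, whatever the order of the jobs in the FIFO queue, and that it does not come back.

Section~\ref{sec:model} describes the model and states the dichotomy. Section~\ref{sec:fluid} analyzes the fluid model on a tree. The diffusion limit is proved in Section~\ref{sec:ssc}, and the steady state is treated in Section~\ref{sec:steady}. Section~\ref{sec:shared} deals with graphs that are not trees, and Section~\ref{sec:concl} concludes.

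\section{Model description}
\label{sec:model}

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, $a^+=a\vee0$, and $|\cdot|$ for the Euclidean norm. Weak convergence is denoted by $\dto$; for processes it refers to the Skorokhod $J_1$ topology.

A \textsl{call graph} is an acyclic directed graph $G$ on $\{0,1,\ldots,J\}$, without parallel edges, in which every node can be reached from $0$. Node $0$ is the entry point and has no thread limit. The other nodes are thread pools. We call $G$ a \textsl{tree} if every pool has exactly one incoming edge.

A \textsl{network on $G$} assigns a size $K_i\in(0,\infty)$ to every pool, and a program to every node. The program of node $i$ has a finite nonempty set $\cS_i$ of steps. A step is either a \textsl{phase} $v$, which needs an exponential amount of CPU time with rate $\mu_v$, or a \textsl{call} along an edge $(i,j)$. There is at most one call step per edge, although it may be executed many times. The program starts in step $k$ with probability $\alpha_k$, where $\sum_{k\in\cS_i}\alpha_k=1$. After step $k$ it moves to step $l$ with probability $p_{kl}$, and it ends with probability $p_{k\dagger}=1-\sum_lp_{kl}$. The matrix $(p_{kl})$ has spectral radius less than one. A network need not use all edges of $G$, and we discard steps and pools that are never visited. The set of all phases is $\cV$.

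Jobs arrive according to a Poisson process, run the program of node $0$, and leave when it ends. A job that calls pool $j$ waits in FIFO order for a thread of that pool and then runs its program. When that program ends, the thread passes to the head of the queue, if there is one, and the job's call step is complete. \emph{During a call, including the wait, a job keeps all the threads that it already holds.} Jobs that are in a phase are \textsl{active}, and they share a CPU of speed one equally. All other moves take no time, and simultaneous moves are carried out in any fixed order. All random choices are independent.

An \textsl{event} is an arrival or the end of a phase. Since $G$ is acyclic, each event triggers a bounded number of moves. Acyclicity also implies that some job is active whenever the system is nonempty. The CPU therefore sees a work-conserving $M/PH/1$ queue. Let $S$ be the total CPU requirement of a job, and put
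\[
 \lambda=1/\E[S],\qquad m=\E[S^2]/(2\E[S]).
\]
Let $r_i\E[S]$ be the mean CPU time that a job receives while it holds a thread of pool $i$. We set $r_0=1$ and $K_0=\infty$.

\begin{defn}[Bottleneck]
A pool $i$ is a bottleneck if it minimizes $K_i/r_i$.
\end{defn}

\begin{figure}[h]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=2.5pt},>=stealth,thick]
\node (a0) at (0,0) {$0$}; \node (a1) at (1.4,0) {$1$}; \node (a2) at (2.8,0) {$2$};
\draw[->] (a0)--(a1); \draw[->] (a1)--(a2);
\node (b0) at (5.5,0) {$0$}; \node (b1) at (6.9,0) {$1$}; \node (b2) at (8.3,0) {$2$};
\draw[->] (b0)--(b1); \draw[->] (b1)--(b2); \draw[->] (b0) to[bend left=40] (b2);
\end{tikzpicture}
\caption{Two nested pools (left), and the smallest call graph that is not a tree (right).}
\label{fig:graphs}
\end{figure}

Fix $\theta>0$. In the $n$th system, $n>\theta$, the arrival rate and the numbers of threads are
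\begin{equation}\label{eq:HT}
 \lambda^n=\lambda(1-\theta/n),\qquad K_i^n=\lceil nK_i\rceil ,
\end{equation}
so that the load is $\rho^n=1-\theta/n$. The system starts empty unless we say that it is stationary. The population vector $X^n(t)$ consists of the total number of jobs $X_0^n$, the number $X_i^n$ of jobs that hold or await a thread of pool $i$, and the number $X_v^n$ of jobs in phase $v$. Let $W^n(t)$ be the total remaining CPU work. A hat denotes diffusion scaling, as in $\ds X(t)=X^n(n^2t)/n$.

We use the following classical facts on the $M/PH/1$ queue \cite{Asm03,Whi02}. The process $\ds W$ converges weakly to a reflected Brownian motion $W^*$ with drift $-\theta$ and variance $2m$, started at $0$. The stationary workload has mean $\rho^nm/(1-\rho^n)$ and second moment $O(n^2)$. Divided by $n$, it converges weakly to an exponential variable $W^*(\infty)$ with mean $m/\theta$.

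In particular, the scaled workload is frozen over time intervals of length $O(n)$. The question is whether the population is frozen as well.

\begin{defn}[Separation of timescales]
A network separates timescales if, for all $T,L>0$,
\[
 \sup_{t\le T}\ \sup_{0\le u\le L}\big|\ds X(t+u/n)-\ds X(t)\big|\to0\quad\text{in probability.}
\]
\end{defn}

The jumps of $\ds X$ are $O(1/n)$, so any weak limit is continuous. Separation of timescales is thus necessary for a diffusion limit of any dimension.

\begin{thm}[Dichotomy]\label{thm:main}
Let $G$ be a call graph, and consider the regime \eqref{eq:HT}.
\begin{enumerate}
\item[(i)] If $G$ is a tree, then every network on $G$ separates timescales.
\item[(ii)] If $G$ is not a tree, then some network on $G$ with a unique bottleneck does not separate timescales. For this network, no subsequence of $\ds X$ converges weakly.
\end{enumerate}
\end{thm}

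We close this section with two tools. The first is Bernstein's inequality. If the intensity of a counting process integrates to at most $b$ over an interval, then its compensated increment exceeds $x$ in absolute value somewhere in that interval with probability at most
\begin{equation}\label{eq:bernstein}
 2\exp\big(-x^2/(2b+2x)\big).
\end{equation}
The same bound holds for the centered partial sums of $b$ independent indicators. We use it with $b=O(n)$ and $x$ of order $n^{2/3}$, which allows a union bound over polynomially many intervals.

The second tool links the workload to the population. The position of a job is the list of steps that it has begun and not completed. There are finitely many positions, so the mean remaining CPU time of a job, given its position, lies between two positive constants $\tau_-$ and $\tau_+$. Let $V^n(t)$ be the sum of these means over all jobs present. Then
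\begin{equation}\label{eq:VX}
 \tau_-X^n_0\le V^n\le\tau_+X_0^n .
\end{equation}

\begin{lem}\label{lem:work}
For every network and every $T$, $\sup_{t\le T}|\ds V(t)-\ds W(t)|\to0$ in probability. Consequently, the largest change of $\ds V$ over subintervals of $[0,T]$ of length at most $n^{-1/2}$ tends to $0$ in probability.
\end{lem}

\begin{proof}
Given the positions of the jobs just after an event, their remaining requirements are independent, with laws from a finite family of phase-type distributions. Fix $\delta>0$. By Chernoff's bound, at that moment $|W^n-V^n|\le\delta(n+X_0^n)$, except with a probability that is exponentially small in $n$. With probability tending to one there are $O(n^2)$ events up to time $n^2T$, so this inequality holds after all of them. Between events $V^n$ is constant, and $W^n$ changes by at most the largest interarrival time, which is $O(\log n)$ with probability tending to one. Since $\delta$ is arbitrary, the claims follow from \eqref{eq:VX} and $\ds W\dto W^*$.
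\end{proof}

\section{Fluid analysis and invariant points}
\label{sec:fluid}

In Sections~\ref{sec:fluid}--\ref{sec:steady}, $G$ is a tree. We can then identify each pool with the unique step that calls it. We write $j\prec i$ if pool $j$ lies strictly below node $i$ in the tree. The visit rates at critical load are given by $\gamma_0=\lambda$ and the traffic equations
\begin{equation}\label{eq:traffic}
 \gamma_k=\alpha_k\gamma_i+\sum_{l\in\cS_i}p_{lk}\gamma_l\quad(k\in\cS_i),\qquad\text{which imply}\qquad \gamma_i=\sum_{l\in\cS_i}p_{l\dagger}\gamma_l .
\end{equation}
Put $\rho_v=\gamma_v/\mu_v$. Then $\sum_v\rho_v=1$, and $r_i$ is the sum of $\rho_v$ over the phases of node $i$ and of the pools below it.

Every busy thread is in one step of its program, so the fluid state space is
\[
 \mathcal X=\Big\{x\ge0:\ \sum_{k\in\cS_i}x_k=x_i\wedge K_i,\ \ i=0,\ldots,J\Big\}.
\]
Let $z(x)=\sum_{v\in\cV}x_v$ be the amount of active jobs, and let $q_i=(x_i-K_i)^+$ be the queue at node $i$. By induction from the leaves, the amount of active jobs at or below node $i$ is at least $x_i\wedge\min_jK_j$. In particular,
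\begin{equation}\label{eq:zlower}
 x_0\wedge\min_jK_j\le z(x)\le x_0 .
\end{equation}

Let $A_k$ and $D_k$ be the cumulative flows into and out of step $k$, and let $A_0$ and $D_0$ be those of the whole system. Let $B_i$ be the cumulative flow that starts the program of node $i$. A \textsl{fluid solution} is a Lipschitz family $(\bar X,A,B,D)$, with $\bar X(t)\in\mathcal X\setminus\{0\}$, that satisfies almost everywhere
\begin{align}
 \bar X_k'&=A_k'-D_k', & B_i'&=D_i'+(\bar X_i\wedge K_i)',\label{eq:f1}\\
 A_k'&=\alpha_kB_i'+\sum_{l\in\cS_i}p_{lk}D_l'\quad(k\in\cS_i), & D_i'&=\sum_{l\in\cS_i}p_{l\dagger}D_l',\label{eq:f2}\\
 A_0'&=\lambda, & D_v'&=\mu_v\bar X_v/z(\bar X)\quad(v\in\cV).\label{eq:f3}
\end{align}
The \textsl{invariant manifold} consists of the states in which each phase receives its nominal share of the CPU:
\[
 \invar=\{x\in\mathcal X:\ x_v=\rho_vz(x)\text{ for all }v\in\cV\}.
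\]

Let $\tau_k$ be the mean CPU time that a job entering step $k$ needs before it leaves the system. This is well defined, because on a tree a step determines all the calls that lead to it. The fluid workload is
\[
 w(x)=\sum_{v\in\cV}\tau_vx_v+\sum_{i\ge1}\tau_iq_i .
\]
Integrating the remaining work of one job over its own CPU time gives
\begin{equation}\label{eq:m}
 \sum_v\rho_v\tau_v=\lambda\,\E\int_0^S(S-u)\,du=m .
\end{equation}

Suppose that there is a unique bottleneck $i_1$, and put $z^*=K_{i_1}/r_{i_1}$. Let $i_1,i_2,\ldots,i_H$ be the pools on the way from $i_1$ up to node $0$, so that $i_{h+1}$ calls $i_h$. Define
\[
 \kappa_h=\min_{l\ge h}\,(K_{i_l}-z^*r_{i_l}),\qquad 0=\kappa_1\le\cdots\le\kappa_H<\kappa_{H+1}:=\infty .
\]
Thus $\kappa_h$ is the smallest supply of spare threads on this path at level $h$ or above. The \textsl{critical workload levels} are
\begin{equation}\label{eq:levels}
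 w_1=z^*m,\qquad w_{h+1}=w_h+\tau_{i_h}(\kappa_{h+1}-\kappa_h),\quad h=1,\ldots,H.
\end{equation}
The \textsl{lifting map} $\Delta$ is given, for phases $v$ and nodes $i$, by
\begin{equation}\label{eq:lift}
 \Delta_v(w)=\rho_v\,\frac{w\wedge w_1}{m},\qquad
 \Delta_i(w)=r_i\,\frac{w\wedge w_1}{m}+\sum_{h:\ i_h\preceq i}\frac{w\wedge w_{h+1}-w\wedge w_h}{\tau_{i_h}} .
\end{equation}
The $h$th term of the sum is the queue at pool $i_h$. It grows only while the workload is between $w_h$ and $w_{h+1}$.

\begin{prop}\label{prop:lift}
If the bottleneck is unique, then $x=\Delta(w(x))$ for every $x\in\invar$.
\end{prop}

\begin{proof}
Put $z=z(x)$. Summing the constraints of $\mathcal X$ over a subtree gives
\begin{equation}\label{eq:lcp}
 x_i\wedge K_i=zr_i+\sum_{j\prec i}q_j\le K_i,\qquad\text{with equality if }q_i>0 .
\end{equation}
Hence $z\le z^*$. If all queues are empty, then $w(x)=zm\le w_1$ by \eqref{eq:m}, and the claim follows.

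Otherwise, consider any pool $i$ with $q_i>0$ and no queue below it. Then $zr_i=K_i$, which forces $z=z^*$ and $i=i_1$. So all queues lie on the path $i_1,\ldots,i_H$. Let $\bar q$ be their total, and let $u_h=\sum_{l<h}q_{i_l}$. By \eqref{eq:lcp}, $u_h\le u_l\le K_{i_l}-z^*r_{i_l}$ for $l\ge h$, so $u_h\le\bar q\wedge\kappa_h$. If $u_h<\bar q$, take the first $l\ge h$ with $q_{i_l}>0$. Then $u_h=u_l=K_{i_l}-z^*r_{i_l}\ge\kappa_h$. Thus $u_h=\bar q\wedge\kappa_h$ in all cases, and
\[
 q_{i_h}=\bar q\wedge\kappa_{h+1}-\bar q\wedge\kappa_h,\qquad w(x)=w_1+\sum_h\tau_{i_h}q_{i_h}.
\]
So $w(x)$ is a strictly increasing piecewise linear function of $\bar q$, with value $w_h$ at $\bar q=\kappa_h$. Inverting it gives \eqref{eq:lift}.
\end{proof}

\noindent{\bf Example:} Take the left graph of Fig.~\ref{fig:graphs}. Each job calls pool 1 once. Pool 1 runs a phase with mean $\beta_1$ and then calls pool 2, which runs a phase with mean $\beta_2$. Then $r_1=1$ and $r_2=\beta_2/(\beta_1+\beta_2)$. Suppose that $z^*=K_2/r_2<K_1$. A queue forms at pool 2 at workload $w_1=z^*m$. It stops growing at $w_2=w_1+\beta_2(K_1-z^*)$, and all further work waits at pool 1. At high workloads the longest queue is therefore not at the bottleneck.

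\subsection{Convergence to invariant points}

We need the attraction of $\invar$ in the following form: a solution that has been running forever is at rest. The bottleneck need not be unique.

\begin{prop}\label{prop:rest}
Let $\bar X$ be a fluid solution on all of $\R$ with $0<\inf\bar X_0\le\sup\bar X_0<\infty$. Then $\bar X$ is constant and lies in $\invar$.
\end{prop}

\begin{proof}
By \eqref{eq:zlower}, $z=z(\bar X)$ is bounded away from $0$ and $\infty$. Put $a_k=A_k'/\gamma_k$, $b_i=B_i'/\gamma_i$ and $d_k=D_k'/\gamma_k$. Let $y_v=\bar X_v/\rho_v$, $y^-=\min_vy_v$ and $y^+=\max_vy_v$.

\emph{Step 1: a maximum principle.} We claim that, almost everywhere,
\begin{equation}\label{eq:hull}
 a_k,\ b_i,\ d_k\in[\,y^-/z,\ y^+/z\,]\quad\text{for all }k\text{ and }i.
\end{equation}
This holds for $d_v=y_v/z$. It holds for $a_0=1$, because $z=\sum_v\rho_vy_v$. By \eqref{eq:traffic} and \eqref{eq:f2}, $d_i$ is a convex combination of the $d_l$ with $l\in\cS_i$. Induction from the leaves gives the claim for every $d_k$. Next, \eqref{eq:f1} shows that $b_i=a_i$ almost everywhere on $\{\bar X_i<K_i\}$, and $b_i=d_i$ almost everywhere on $\{\bar X_i\ge K_i\}$. For $k\in\cS_i$, the rate $a_k$ is a convex combination of $b_i$ and the $d_l$ with $l\in\cS_i$. Induction from the root completes the proof of \eqref{eq:hull}.

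Since $y_v'=\mu_v(a_v-d_v)$, we obtain
\begin{equation}\label{eq:maxprin}
 \frac{\mu_v}{z}(y^--y_v)\le y_v'\le\frac{\mu_v}{z}(y^+-y_v).
\end{equation}
Hence $y^+$ is nonincreasing and $y^-$ is nondecreasing. Let $Y^+$ and $Y^-$ be their limits as $t\to-\infty$.

\emph{Step 2: no step runs far ahead of another.} Let $[f]$ denote the increment of $f$ over an interval of length $L$, and let $O(1)$ denote a bound that does not depend on the interval. We have $[B_0]=\gamma_0L$. Suppose that $[B_i]=\gamma_iL+O(1)$. Since $\bar X$ is bounded,
\[
 [D_k]-\sum_{l\in\cS_i}p_{lk}[D_l]=\alpha_k\gamma_iL+O(1),\qquad k\in\cS_i.
\]
Comparison with \eqref{eq:traffic} gives $[D_k]=\gamma_kL+O(1)$. If $k$ is a pool, then $[B_k]=\gamma_kL+O(1)$ by \eqref{eq:f1}. By induction from the root, $\int(d_v-d_u)=O(1)$ over any interval, for all phases $u$ and $v$.

\emph{Step 3.} Fix $L$ and $t$, and choose phases with $y_v(t)=y^+(t)$ and $y_u(t)=y^-(t)$. By \eqref{eq:maxprin}, each of the nonnegative functions $Y^+-y_v$ and $y_u-Y^-$ satisfies $f'\ge-Cf$, where $C=\max_v\mu_v/\inf z$. So throughout $[t-L,t]$,
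\[
 Y^+-y_v\le e^{CL}\big(Y^+-y^+(t)\big),\qquad y_u-Y^-\le e^{CL}\big(y^-(t)-Y^-\big).
\]
Both bounds vanish as $t\to-\infty$. Therefore $\int_{t-L}^t(d_v-d_u)\ge L(Y^+-Y^-)/\sup z-o(1)$. As $L$ is arbitrary, Step 2 gives $Y^+=Y^-$. All $y_v$ thus equal one constant at all times, so $\bar X(t)\in\invar$. By \eqref{eq:hull}, $a_k=d_k=1$ for all $k$, so $\bar X'=0$.
\end{proof}

Step 1 is where the tree matters. The output of a pool returns to a single call step, so the composition of its queue plays no role.

\section{State-space collapse in heavy traffic}
\label{sec:ssc}

We now return to the stochastic network. The first statement below contains Theorem~\ref{thm:main}(i).

\begin{thm}[Diffusion limit]\label{thm:diff}
Every network on a tree separates timescales, and $\sup_{t\le T}\operatorname{dist}(\ds X(t),\invar)\to0$ in probability for every $T$. If the bottleneck is unique, then also
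\[
 \sup_{t\le T}\big|\ds X(t)-\Delta(\ds W(t))\big|\to0\quad\text{in probability},\qquad\text{and}\qquad \ds X\dto\Delta(W^*).
\]
\end{thm}

\begin{proof}
Let $A^n,B^n,D^n$ be the counting processes that correspond to $A,B,D$. They satisfy the integrated form of \eqref{eq:f1} exactly, with $K^n$ in place of $K$. In the integrated form of \eqref{eq:f3}, with $\lambda^n$ in place of $\lambda$ and $0/0=0$, the errors are compensated counting processes with bounded intensities. In that of \eqref{eq:f2}, the errors are centered sums over the successive routing choices at each step and at each program start, and each of these sequences is i.i.d. Events occur at a bounded rate, and each adds a bounded amount to every counter.

By \eqref{eq:bernstein}, there is thus a constant $C$ for which the following holds with probability tending to one:
\begin{itemize}
\item[(A)] On each subinterval of $[0,n^2(T+1)]$ of length $\ell\le n$, all these errors are at most $Cn^{2/3}$, and every counter increases by at most $C(\ell+n^{2/3})$.
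\end{itemize}
Fix $\delta>0$. By Lemma~\ref{lem:work}, there are $M<\infty$ and $\delta_n\to0$ for which the following has probability at least $1-\delta$ when $n$ is large:
\begin{itemize}
\item[(B)] On $[0,T+1]$ we have $\ds V\le M$ and $|\ds V-\ds W|\le\delta_n$, and $\ds V$ changes by at most $\delta_n$ within time $n^{-1/2}$.
\end{itemize}

Take any sequence of sample paths satisfying (A) and (B), with $n\to\infty$, and any times $t_n\le T$. Put $x^n(u)=\ds X(t_n+u/n)$, and pass to a subsequence along which $\ds V(t_n)\to w$.

If $w=0$, then $x^n\to0$ uniformly on compact subsets of $[0,\infty)$, by (B) and \eqref{eq:VX}.

If $w>0$, then $t_n\ge n^{-1/2}$ eventually, since $\ds V(0)=0$. So $x^n$ is defined on $[-\sqrt n,\sqrt n]$. Shift and scale the counters in the same way, and subtract their values at $u=0$. By (A) and the Arzel\`a--Ascoli theorem, a further subsequence converges locally uniformly on $\R$ to a Lipschitz family $(\bar X,A,B,D)$. By (B) and \eqref{eq:VX}, we have $w(\bar X)\equiv w$ and $w/\tau_+\le\bar X_0\le w/\tau_-$. By \eqref{eq:zlower}, the denominator in \eqref{eq:f3} stays away from zero, so the limit is a fluid solution. By Proposition~\ref{prop:rest} it is constant.

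In both cases, a subsequence of $x^n$ converges uniformly on $[0,L]$ to a constant $x\in\invar$ with $w(x)=\lim\ds W(t_n)$. If the bottleneck is unique, then $x=\lim\Delta(\ds W(t_n))$ by Proposition~\ref{prop:lift}. Since the paths and times were arbitrary, the three suprema in question tend to zero uniformly over the paths that satisfy (A) and (B). Letting $\delta\to0$ gives convergence in probability. The last claim follows because $\Delta$ is Lipschitz.
\end{proof}

\section{Steady-state performance approximations}
\label{sec:steady}

The $n$th system regenerates whenever it empties, so it has a unique stationary version. Results for the initially empty system transfer to it by a coupling argument, as for the single pool in \cite{ZZ08}. The next lemma holds on any call graph.

\begin{lem}\label{lem:transfer}
Consider a property of the scaled path from time $t$ onwards. Suppose that for every $T$, with probability tending to one, the initially empty system has this property at all $t\le T$. Then the stationary system has it at $t=0$ with probability tending to one.
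\end{lem}

\begin{proof}
The mean time until the stationary system is first empty is $\E[W^n(\infty)]/(1-\rho^n)\le mn^2/\theta^2$. So it empties before time $n^2T$ with probability at least $1-m/(\theta^2T)$, and from then on it evolves as an initially empty system. The probability that the property fails at scaled time $T$ is thus at most $m/(\theta^2T)+o(1)$. By stationarity the same bound holds at time $0$. Now let $T\to\infty$.
\end{proof}

\begin{thm}[Steady state]\label{thm:steady}
For a network on a tree with a unique bottleneck, $X^n(\infty)/n\dto\Delta(W^*(\infty))$, and the means converge. With $\pi_h=e^{-\theta w_h/m}$, the stationary response time $R^n$ satisfies
\begin{equation}\label{eq:response}
 (1-\rho^n)\,\E[R^n]\ \to\ \E[S]\Big[\,1-\pi_1+\sum_{h=1}^H(\pi_h-\pi_{h+1})\frac{m}{\tau_{i_h}}\Big].
\end{equation}
\end{thm}

\begin{proof}
Weak convergence follows from Theorem~\ref{thm:diff} and Lemma~\ref{lem:transfer}. The variable $V^n(\infty)$ is a conditional expectation of $W^n(\infty)$, so its second moment is $O(n^2)$. By \eqref{eq:VX}, $X^n(\infty)/n$ is uniformly integrable. Finally, $\E[R^n]=\E[X_0^n(\infty)]/\lambda^n$ by Little's law, and $\E[W^*(\infty)\wedge w_h]=(m/\theta)(1-\pi_h)$. Inserting this in \eqref{eq:lift} with $i=0$ gives \eqref{eq:response}.
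\end{proof}

To approximate a given system with load $\rho$, take $\theta=1$ and let $K_i$ be $1-\rho$ times the actual number of threads. The model of \cite{VZZM12} is the case where node $0$ only makes calls and each pool runs one phase. Then $H=1$, and \eqref{eq:response} is the heavy-traffic form of the approximation proposed there. Allowing several phases per pool proves that approximation asymptotically correct for phase-type service times.

Formula \eqref{eq:response} also gives a dimensioning rule. The bracket is a convex combination of $1$ and the numbers $m/\tau_{i_h}$. Its infimum over all pool sizes with a unique bottleneck is
\[
 1\wedge\frac{m}{\max_{i\ge1}\tau_i}.
\]
Indeed, the value $1$ is approached when all pools are large, and $m/\tau_i$ is approached when pool $i$ is small and the others are large. To first order, limiting the number of threads therefore pays off exactly when $\tau_i>m$ for some pool. The best pool to limit is the one at which waiting jobs have the most work ahead of them.

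\section{Networks with a shared pool}
\label{sec:shared}

Consider the following network on the right graph of Fig.~\ref{fig:graphs}, with a parameter $\eps>0$.
\begin{itemize}
\item Node $0$ calls pool 1, runs two successive phases of rate $1$, and then calls pool 2. After each call to pool 2 it repeats that call with probability $26/27$, and otherwise ends.
\item Pool 1 has size $K_1=1+\eps$. Its program is a single call to pool 2.
\item Pool 2 has size $K_2=28$. Its program is a single phase of rate $756=27\cdot28$.
\end{itemize}
Here $\E[S]=55/27$, and we can take $\tau_+=55/27$ and $\tau_-=1/28$. Since $K_2/r_2=1540$ and $K_1/r_1=1540(1+\eps)$, pool 2 is the unique bottleneck.

We call a job at pool 2 \textsl{nested} if it came through pool 1, and \textsl{direct} otherwise. The mechanism is as follows. A surplus of direct jobs lengthens the queue at pool 2. More threads of pool 1 are then held by waiting jobs, so fewer nested calls are completed. Two phases later this produces a shortage of direct jobs. Each missing job would have made 27 calls on average, so the correction overshoots.

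\begin{thm}[Persistent oscillation]\label{thm:osc}
There are constants $\eps_0,c_0,L>0$ such that, for all $\eps\in(0,\eps_0]$ and $\theta,T>0$, the network above has the following property with probability tending to one. For every $t\le T$ with $\ds W(t)\ge3300$,
\[
 \min_{0\le u\le L}\hat X^n_2(t+u/n)\le K_2-c_0\eps\qquad\text{and}\qquad\max_{0\le u\le L}\hat X^n_2(t+u/n)\ge K_2+c_0\eps .
\]
\end{thm}

In the proof, $c$, $C$ and their indexed variants are positive constants that do not depend on $\eps$, $\theta$ or $n$. We first take $\eps$ small and then $n$ large. Put $N=\lceil\eps n\rceil$, so that the pools have $n+N$ and $28n$ threads.

\subsection{Reduction to three dimensions}

We drop the index $n$ from the processes. Let $Z_1$ and $Z_2$ be the numbers of jobs in the two phases of node $0$. Let $Y_1$ and $Y_2$ be the numbers of nested and direct jobs at pool 2. Of these, $Q_i$ are waiting and $U_i=Y_i-Q_i$ are active. Then
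\[
 Y_1\le n+N,\qquad Q:=Q_1+Q_2=(Y_1+Y_2-28n)^+,
\]
and the number of active jobs is $Z=Z_1+Z_2+U_1+U_2$.

As is usual for PS, we measure time by attained service, $s=\int_0^t(Z\vee1)^{-1}du$, and we call $s$ the \textsl{clock time}. In clock time the events have the following rates.
\begin{center}
\begin{tabular}{|c|l|c|}
\hline
(a) & a job arrives & $\lambda^n(Z\vee1)$\\
(b) & a nested call ends & $756\,U_1$\\
(c) & the first phase of node $0$ ends & $Z_1$\\
(d) & the second phase of node $0$ ends & $Z_2$\\
(e) & a direct call ends and is repeated & $728\,U_2$\\
(f) & a direct call ends and the job leaves & $28\,U_2$\\
\hline
\end{tabular}
\end{center}

Define $\xi\in\R^3$ and $\eta\in\R$ by
\[
 Z_i=756(n+N\xi_i)\quad(i=1,2),\qquad Y_2=27(n+N)+28N\xi_3,\qquad \eta=\frac{27Q_1-Q_2}{28N}.
\]
Give each nested job the \textsl{mark} $27/(28N)$ and each direct job the mark $-1/(28N)$. Then $\eta$ is the sum of the marks in the queue of pool 2.

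Call a state \textsl{backlogged} if the queue of pool 1 is nonempty. In such a state $Y_1=n+N$. With $\phi(x)=x\vee(-1)$, substitution gives
\begin{equation}\label{eq:X2}
 X_2=28n+28N(1+\xi_3),\qquad Q=28N(1+\phi(\xi_3)),
\end{equation}
\[
 U_1=n-N(\phi(\xi_3)+\eta),\qquad U_2=27n+N(28\xi_3-27\phi(\xi_3)+\eta).
\]
The drifts of $Z_1$, $Z_2$ and $Y_2$ are $756U_1-Z_1$, $Z_1-Z_2$ and $Z_2-28U_2$. So in a backlogged state the drift of $\xi$ is
\begin{equation}\label{eq:F}
 F(\xi)-\eta\begin{pmatrix}1\\0\\1\end{pmatrix},\qquad\text{where}\quad
 F(\xi)=\begin{pmatrix}-\xi_1-\phi(\xi_3)\\ \xi_1-\xi_2\\ 27\xi_2-28\xi_3+27\phi(\xi_3)\end{pmatrix}.
\end{equation}
In a backlogged state, a nested job reaches pool 2 exactly at events (b), because the freed thread of pool 1 is reused at once. Direct jobs reach it at events (d) and (e). Marks therefore arrive at the net rate
\begin{equation}\label{eq:g}
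 g=\frac{27\cdot756\,U_1-Z_2-728\,U_2}{28N},\qquad |g|\le C(|\xi|+|\eta|).
\end{equation}
The bound holds because the terms proportional to $n$ cancel: $27\cdot756=756+728\cdot27$.

Let $s^*$ be the smaller of $n^3$ and the first clock time at which $Z>1600n$. Let $\Omega_n$ be the set of sample paths for which, on every subinterval of $[0,s^*]$ of length at most one, the number of events of each type differs from the integral of its rate by at most $n^{2/3}$. By \eqref{eq:bernstein}, $\pr(\Omega_n)\to1$.

\begin{lem}\label{lem:apriori}
On $\Omega_n$ we have $s^*=n^3$, and the following hold at all clock times up to $n^3$. At most $1600n$ jobs are outside the queue of pool 1. Moreover $Q\le CN$, and no job in the queue of pool 2 has waited there for more than clock time $C\eps$.
\end{lem}

\begin{proof}
We work up to time $s^*$ and use the following observation. Each of $Z_1,Z_2,Y_2$ is a difference of two event counts. Suppose that, until such a process first exceeds $\ell+N$, its drift is at most $-N$ whenever it is above $\ell\ge0$. Cutting an excursion above $\ell$ into pieces of unit length shows that the process stays below $\ell+1+2n^{2/3}$. Hence it never exceeds $\ell+N$.

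Since $U_1\le n+N$, this gives $Z_1\le756n+758N$, and then $Z_2\le756n+760N$.

For $Y_2$, put $\beta=1/22001$ and $C_0=30/\beta+1$. Consider a time $s$ before $Y_2$ first exceeds $27n+C_0N$. Up to that time, $Q\le(C_0+1)N$. Suppose that $Q(s)>0$, and let $s_0$ be the time at which the job at the head of this queue joined it. During $[s_0,s]$ pool 2 is full, so it completes calls at rate $756\cdot28n$. By FIFO it completes at most $(C_0+1)N$ of them in $(s_0,s]$. For small $\eps$, it follows that
\begin{equation}\label{eq:wait}
 s-s_0\le C_0\eps\le1/2 .
\end{equation}

The cumulative number of admissions to pool 1 is the minimum of two quantities: the count of events (a), and $n+N$ plus the count of events (b). Its increment is therefore at least the smaller of their increments. On $[s_0,s]$ both rates are at least $n$, because $Z\ge28n$ and $U_1\ge28n-Y_2\ge n/3$. Direct jobs arrive at rate $Z_2+728U_2\le22000n$. The queue at time $s$ consists of its head and the jobs that arrived in $(s_0,s]$. Thus
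\[
 Q_1\ge n(s-s_0)-n^{2/3},\qquad Q_2\le22000n(s-s_0)+2n^{2/3}+1 .
\]
It follows that $Q_1\ge\beta Q-N$, which is also true when $Q=0$.

If now $Y_2>\ell:=27n+30N/\beta$, then $Q\le Y_2-27n+N$ gives
\[
 U_2=Y_2-Q+Q_1\ge27n+\beta(Y_2-27n)-2N\ge27n+28N .
\]
The drift of $Y_2$ is then at most $760N-784N<-N$. So $Y_2\le27n+C_0N$ throughout, and the bounds on $Q$ and on the waiting time hold up to $s^*$. Finally, $Z\le Z_1+Z_2+Y_1+Y_2\le1540n+CN\le1600n$, so $s^*=n^3$.
\end{proof}

\begin{lem}\label{lem:pseudo}
There are constants $C_1,C_2$ such that the following holds on $\Omega_n$. If the state is backlogged throughout $[s_1,s_2]\subset[0,n^3]$, then for all $s,s'\in[s_1+\log n,s_2]$ with $0\le s'-s\le1$,
\[
 |\xi(s)|\le C_1,\qquad\Big|\xi(s')-\xi(s)-\int_s^{s'}F(\xi(u))\,du\Big|\le C_2\eps .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:apriori} and \eqref{eq:X2}, we have $|\xi|\le C/\eps$ and $|\eta|+|\phi(\xi_3)|\le C$ on $[s_1,s_2]$. So the drift \eqref{eq:F} is a term bounded by $C$ plus a linear term. The matrix of the linear term is triangular with diagonal $(-1,-1,-28)$. On intervals of length at most one, the increment of $\xi$ differs from the integrated drift by at most $Cn^{2/3}/N\le\eps$. Variation of constants, with an integration by parts on each unit interval, gives
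\[
 |\xi(s)|\le C\eps^{-1}e^{-(s-s_1)/2}+C .
\]
Hence $|\xi|\le C_1$ from time $s_1+\log n-1$ on, and then $|g|\le C$ by \eqref{eq:g}.

Now let $s\ge s_1+\log n$. If $Q(s)=0$, then $\eta(s)=0$. Otherwise $\eta(s)$ is one mark plus the sum of the marks that arrived in $(s_0,s]$, with $s_0$ as in \eqref{eq:wait}. Therefore $|\eta(s)|\le\int_{s_0}^s|g|+Cn^{2/3}/N\le C\eps$. Inserting this in \eqref{eq:F} proves the second bound.
\end{proof}

\subsection{The limiting equation}

The field $F$ is Lipschitz and $F(0)=0$. On $\{\xi_3\ge-1\}$ it is linear:
\[
 F(\xi)=\mathsf A\xi,\qquad \mathsf A=\begin{pmatrix}-1&0&-1\\1&-1&0\\0&27&-1\end{pmatrix}.
\]
The eigenvalues of $\mathsf A$ are $\sigma-1$ with $\sigma^3=-27$, that is, $-4$ and $\frac12(1\pm3\sqrt3\,\mathrm i)$. The left eigenvectors are $(1,\sigma,\sigma^2/27)$. The right eigenvector for $-4$ is $(3,-1,9)^T$.

Call a right-continuous function $\xi$ on an interval a \textsl{$\delta$-path} if it satisfies the two bounds of Lemma~\ref{lem:pseudo} there, with $\delta$ in place of $C_2\eps$. The next lemma says that such a path keeps oscillating once it has been away from the origin. The sign argument in its first step is classical for cyclic feedback systems; cf.\ \cite{HTW77}.

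\begin{lem}\label{lem:ode}
There is $\delta>0$ with the following property. Let $s\ge0$, and let $\xi$ be a $\delta$-path on $[-1/\delta,s+1/\delta]$ with $|\xi(0)|\ge1/2$. Then on $[s,s+1/\delta]$ the coordinate $\xi_3$ takes values below $-1-\delta$ and values above $-1+\delta$.
\end{lem}

\begin{proof}
\emph{Step 1.} We show that a nonzero solution of $\xi'=F(\xi)$ that is bounded on $\R$ satisfies neither $\xi_3\le-1$ nor $\xi_3\ge-1$ on all of $[0,\infty)$.

In the first case $\phi(\xi_3)=-1$ on $[0,\infty)$. Then $\xi\to(1,1,0)^T$, which contradicts $\xi_3\le-1$.

In the second case $\xi'=\mathsf A\xi$ on $[0,\infty)$. By boundedness, $\xi(0)$ is a nonzero multiple of $(3,-1,9)^T$. Whenever $\xi_1$, $-\xi_2$ and $\xi_3$ are nonzero and have the same sign, \eqref{eq:F} gives $|\xi_i|'\le-|\xi_i|$ for each $i$. Here we use that $\phi(x)$ has the sign of $x$ and that $|\phi(x)|\le|x|$. Backwards in time, this sign pattern therefore persists and $|\xi|$ grows exponentially. This contradicts boundedness on $\R$.

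\emph{Step 2.} We show that there is $r>0$ such that every $r$-path on an interval $[-1/r,s]$, with $s\ge0$ and $|\xi(0)|\ge1/2$, has $|\xi(s)|>r$. Note that, by the Arzel\`a--Ascoli theorem, $\delta_j$-paths with $\delta_j\to0$ converge along a subsequence, locally uniformly, to a solution bounded by $C_1$.

If the claim fails, there are counterexamples $\xi^j$ with $r_j\to0$ and end times $s_j$. Let $t_j=\sup\{t\in[0,s_j]:|\xi^j(t)|\ge1/2\}$. Then $|\xi^j(t_j)|\ge1/2-r_j$. Shift $t_j$ to the origin and take a limit. If $s_j-t_j$ is bounded along a subsequence, we obtain a nonzero solution that reaches $0$ in finite time, which contradicts uniqueness. Otherwise we obtain a nonzero bounded solution on $\R$ with $|\xi|\le1/2$ on $[0,\infty)$, which contradicts Step 1.

\emph{Step 3.} If the lemma fails, there are counterexamples with $\delta_j\to0$ and times $s_j$. Shift $s_j$ to the origin and take a limit. This gives a bounded solution on $\R$ with $\xi_3\ge-1$ on $[0,\infty)$ or $\xi_3\le-1$ on $[0,\infty)$. By Step 2 it has $|\xi(0)|\ge r$, which contradicts Step 1.
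\end{proof}

\subsection{Escape from the equilibrium}

Let $\mathcal R$ be the set of backlogged states with $|\xi|<1/2$. It remains to show that the network does not linger in $\mathcal R$. For diffusions with small noise, logarithmic exit times from a saddle point go back to Kifer \cite{Kif81}. Here the state also includes the order of the jobs in a long queue, and this order feeds noise into the drift. We control it by a discrete analogue of the Lyapunov--Krasovskii functionals used for delay equations.

\begin{lem}\label{lem:exit}
From every state in $\mathcal R$, the mean clock time needed to leave $\mathcal R$ is at most $C\log n$.
\end{lem}

\begin{proof}
In $\mathcal R$ we have $14N<Q<42N$, $U_1+U_2=28n$ and $U_1\ge n/2$. All rates are at most $Cn$, and the jumps of $\xi$ have norm at most $1/N$. Events (a) change neither $\xi$ nor the queue of pool 2. Let $\gen$ be the generator in clock time.

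Number the jobs in the queue of pool 2 from the head. Let $\eta_j$ be the sum of the marks in positions $j,\ldots,Q$, so that $\eta_1=\eta$ and $\eta_j=0$ for $j>Q$. Define
\[
 \nu=\frac n{N^2},\qquad \cE=\frac1N\sum_{j\ge1}\eta_j^2,\qquad \Lambda=\frac1n\sum_{j\ge1}\Big(1+\frac jN\Big)\eta_j^2,\qquad \cD=|\xi|^2+\eta^2+\cE+\nu .
\]
The number $\nu$ is the order of the variance of $\xi$ per unit of clock time. In $\mathcal R$, and one jump away from it, we have $\cD\le C$ and $\Lambda\le C\cE$. Also $N/n\le2\eps$, $1/N\le2\eps\nu$ and $1/N\le\sqrt\nu$.

\emph{Step 1: the drift of $\Lambda$.} Removing the head of the queue replaces $\eta_j$ by $\eta_{j+1}$. This changes $\Lambda$ by exactly
\begin{equation}\label{eq:remove}
 -(\eta^2+\cE)/n .
\end{equation}
Appending a job with mark $\chi$, where $|\chi|\le1/N$, adds $\chi$ to $\eta_1,\ldots,\eta_{Q+1}$. This changes $\Lambda$ by
\begin{equation}\label{eq:append}
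 \frac{2N}{n}\,\chi\,\Gamma+O\Big(\frac1{nN}\Big),\qquad\text{where}\quad\Gamma=\frac1N\sum_{j\ge1}\Big(1+\frac jN\Big)\eta_j .
\end{equation}
By the Cauchy--Schwarz inequality, $|\Gamma|\le C\sqrt{\cE}$.

Events (b) and (e) do both, and we may append first. Since $(\eta_j+\chi)^2\ge\eta_j^2/2-\chi^2$, every removal then contributes at most $-(\eta^2+\cE)/(2n)+C/(nN^2)$. Removals occur at rate $756\cdot28n$, and the appended marks have net rate $g$. Using \eqref{eq:g}, we obtain for small $\eps$
\begin{equation}\label{eq:GL}
 \gen\Lambda\le-2(\eta^2+\cE)+C\eps|g|\sqrt{\cE}+\frac CN\le-(\eta^2+\cE)+C\eps(|\xi|^2+\nu).
\end{equation}

\emph{Step 2: a quadratic form.} Let $\ell_+$ and $\ell_-$ be the left eigenvectors of $\mathsf A$ for $\sigma=3e^{\mathrm i\pi/3}$ and $\sigma=-3$. Put
\[
 \Phi(\xi)=C_3|\ell_+\xi|^2-(\ell_-\xi)^2 .
\]
The derivative of $\Phi$ along $\mathsf A\xi$ is $C_3|\ell_+\xi|^2+8(\ell_-\xi)^2$, which is positive definite on $\R^3$. Since $\Phi$ is quadratic, $\gen\Phi$ equals its derivative along the drift \eqref{eq:F} plus the sum, over all events, of the rate times $\Phi(\text{jump})$. Event (b) has rate at least $378n$ and jump $(756N)^{-1}(1,0,0)^T$. The sum is thus at least $(cC_3-C)\nu$, which exceeds $\nu$ if we fix $C_3$ large enough. Hence
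\begin{equation}\label{eq:GP}
 \gen\Phi\ge c|\xi|^2-C_4\eta^2+\nu .
\end{equation}

\emph{Step 3: combining the two.} Let $\Psi=\Phi-(C_4+1)\Lambda$. By \eqref{eq:GL} and \eqref{eq:GP}, for small $\eps$,
\[
 \gen\Psi\ge c\cD\qquad\text{and}\qquad|\Psi|\le C\cD\qquad\text{in }\mathcal R .
\]
A jump of $\Phi$ is at most $C(|\xi|+1/N)/N$ in absolute value. By \eqref{eq:remove} and \eqref{eq:append}, a jump of $\Lambda$ is at most $C\sqrt{\cD}/n$. So every jump of $\Psi$ is at most $C\sqrt{\cD}/N\le C\nu$, and the sum of the rates times the squared jumps is at most $C\nu\cD$.

Let $f(x)=\operatorname{arsinh}(x/h)$ with $h=C_5\nu$. Then $f'(x)=(x^2+h^2)^{-1/2}$ and $|f''|\le f'/h$. Taylor's formula gives
\[
 f(x+u)-f(x)\ge f'(x)\,(u-2u^2/h),\qquad|u|\le h .
\]
If $C_5$ is large enough, all jumps of $\Psi$ are at most $h$, and in $\mathcal R$
\[
 \gen f(\Psi)\ge f'(\Psi)\Big(c-\frac{2C}{C_5}\Big)\cD\ge\frac{c\,\cD}{2(|\Psi|+h)}\ge c_1 .
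\]
Since $\nu\ge1/n$, we have $|f(\Psi)|\le C\log n$ up to and including the exit time. Dynkin's formula completes the proof.
\end{proof}

\subsection{Failure of state-space collapse}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
Take $\delta$ from Lemma~\ref{lem:ode}. Choose $\eps_0$ so small that the preceding lemmas apply and $C_2\eps_0\le\delta$.

By Lemma~\ref{lem:exit}, Markov's inequality and the Markov property, the probability of staying in $\mathcal R$ throughout a given clock interval of length $\log^3n$ is at most $e^{-c\log^2n}$. Take a union bound over integer starting times. With probability tending to one, every subinterval of $[0,n^3]$ of length $2\log^3n$ then contains a time at which the state is outside $\mathcal R$. We assume that this holds and that $\Omega_n$ occurs. By Lemma~\ref{lem:work}, we may also assume that $|\ds V(t')-\ds W(t)|\le1$ whenever $t\le T$ and $|t'-t|\le n^{-1/2}$.

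Let $t\le T$ satisfy $\ds W(t)\ge3300$, and let $s\le n^2T$ be the clock time that corresponds to real time $n^2t$. By Lemma~\ref{lem:apriori}, one unit of clock time takes at most $1600n$ units of real time. All nonnegative clock times in
\[
 I=[\,s-3\log^3n,\ s+1/\delta\,]
\]
are therefore within real time $n^{3/2}$ of $n^2t$. At these times $V^n\ge3299n>1600\tau_+n$, so more than $1600n$ jobs are present. In particular $0\notin I$. By Lemma~\ref{lem:apriori}, the state is backlogged throughout $I$.

By Lemma~\ref{lem:pseudo}, $\xi$ is a $\delta$-path on $I$, apart from an initial piece of length $\log n$. At some time in $[s-2\log^3n,s]$ the state is outside $\mathcal R$, so that $|\xi|\ge1/2$. Apply Lemma~\ref{lem:ode} with that time as the origin. It shows that $1+\xi_3$ takes values below $-\delta$ and above $\delta$ on $[s,s+1/\delta]$. By \eqref{eq:X2}, the theorem holds with $c_0=28\delta$ and $L=1600/\delta$.
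\end{proof}

The oscillation is also visible in the stationary distribution.

\begin{cor}[No collapse in steady state]\label{cor:nocollapse}
For the network above with $\eps\le\eps_0$, there is $p>0$ such that every weak limit point $(W,X_2)$ of the tight sequence $(W^n(\infty),X_2^n(\infty))/n$ satisfies, almost surely on $\{W>3300\}$,
\[
 \pr(X_2\le K_2-c_0\eps/2\mid W)\ge p\qquad\text{and}\qquad\pr(X_2\ge K_2+c_0\eps/2\mid W)\ge p .
\]
In particular, $X_2$ is not a measurable function of $W$.
\end{cor}

\begin{proof}
Consider the stationary system. Tightness follows from \eqref{eq:VX} and $\E[V^n]=\E[W^n]=O(n)$. In real time, events occur at rate at most $757$, and each changes $X_2^n$ by at most one. Along a further subsequence, $W^n(0)/n$ and the path $X_2^n(nu)/n$, $0\le u\le L$, therefore converge jointly to $W$ and a $757$-Lipschitz path $x(u)$.

By Lemma~\ref{lem:transfer}, the scaled workload is asymptotically constant on this interval. So by stationarity, $(W,x(u))$ has the law of $(W,X_2)$ for every $u$. By Theorem~\ref{thm:osc} and Lemma~\ref{lem:transfer}, on $\{W>3300\}$ the path visits both levels $K_2\pm c_0\eps$. It thus spends time at least $c_0\eps/1514$ in each of the two ranges in the statement. Averaging over $u$ gives the claim with $p=c_0\eps/(1514L)$. Finally, $\pr(W>3300)>0$ because $W$ is exponential.
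\end{proof}

Thus, however large the scaled workload is, the bottleneck has order $n$ idle threads for a positive fraction of the time. It remains to place the example in an arbitrary graph.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Some pool $j_2$ has two callers in $G$. Let $j_1$ be the later of the two in a topological order. Then $j_1\ne0$, and there is a path $\Pi_2$ from $0$ to $j_2$ through the other caller that avoids $j_1$. Let $\Pi_1$ be a path from $0$ to $j_1$, and let $j_0$ be the last node of $\Pi_2$ that lies on $\Pi_1$. Then $j_0\notin\{j_1,j_2\}$, and the part of $\Pi_2$ after $j_0$ is disjoint from $\Pi_1$.

Give $j_0,j_1,j_2$ the programs of nodes $0,1,2$ above, with the two calls of $j_0$ directed along $\Pi_1$ and $\Pi_2$. Every other node on $\Pi_1$, or on $\Pi_2$ after $j_0$, makes a single call to the next node of its path. Give $j_1$ and $j_2$ the sizes $1+\eps_0$ and $28$, and give all other pools size $10^6$. Then $j_2$ is the unique bottleneck.

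As long as fewer than $10^6n$ jobs are present, no job waits at the added pools, and the network evolves exactly as the one in Theorem~\ref{thm:osc}. Consider the sample paths on which $\ds W(1)>3300$ and $\sup_{t\le2}\ds W(t)<4000$. Their probability has a positive lower limit, since $\ds W\dto W^*$. By Lemma~\ref{lem:work} and \eqref{eq:VX}, outside a set of vanishing probability these paths have fewer than $10^6n$ jobs up to scaled time $2$. By Theorem~\ref{thm:osc},
\[
 \liminf_{n\to\infty}\ \pr\Big(\sup_{0\le u\le L}\big|\ds X(1+u/n)-\ds X(1)\big|\ge c_0\eps_0\Big)>0 .
\]
So timescales do not separate. Any weak limit of a subsequence would be continuous, which this bound rules out.
\end{proof}

\section{Concluding remarks}
\label{sec:concl}

For Markovian layered networks on one CPU, the separation of timescales found in \cite{VZZM12} survives nesting to any depth, but it can be destroyed by one FIFO pool with two callers. The CPU workload gives no sign of this, since it does not depend on the pool sizes at all. There is a simple remedy. Reserving separate threads for every call path turns any call graph into a tree, and Theorem~\ref{thm:diff} then applies.

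Theorem~\ref{thm:main} classifies graphs, and it does not say that every network with a shared pool oscillates. Our example has two nearly balanced pools, and we have made no attempt to optimize $\eps_0$. It would be useful to have a criterion for individual networks, and to know whether an average over a periodic orbit replaces the lifting map in the oscillating case.

Several extensions on trees are not covered here. These include the diffusion limit with tied bottlenecks, service times that are not of phase type, and more than one CPU. Programs with several distinct call steps for the same pool are of particular interest. The queue of that pool then holds several classes, and the proof of the maximum principle \eqref{eq:hull} no longer applies.

\end{document}
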